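\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{A SHORT PROOF OF THE NORM BOUND FOR GAUSSIAN BAND RANDOM MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\times N$ hermitian matrices $H^{(N,b)}$ that vanish outside a
band of width $b$ and have, up to the symmetry, independent centered gaussian
entries of variance $v^2/b$ inside it.

We give a short proof of Khorunzhy's theorem on their spectral norm, in the
stronger form known today. If $b/\log N\to\infty$, then
$\limsup\Vert H^{(N,b)}\Vert\le 2v$ with probability 1. If also $b/N\to0$, then
the norm converges to $2v$ with probability 1. The upper bound uses the Wick
formula and one counting argument. We split the terms of the Wick expansion of
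the $2k$-th moment into a Catalan number of classes, and for each class we build
a random walk that produces each term with probability exactly $(b+k)^{-k}$.
Hence no class has more than $(b+k)^k$ terms.
\end{abstract}

\section{Large random matrices and the edge of the spectrum}

The extreme eigenvalues of a large random matrix are a more delicate object than
its eigenvalue distribution, which does not feel a few outliers. For unitary
invariant ensembles they can be described very precisely by means of orthogonal
polynomials \cite{TW}. Band matrices, which serve as models of quantum chaos and
localization \cite{CMI}, have no such invariance, and their norm is usually
estimated through moments of high order. The aim of this paper is to show that
for gaussian hermitian band matrices the estimate needed takes less than a page.

\subsection{The semicircle law and Catalan numbers}

The method of moments goes back to Wigner \cite{W}. For symmetric $N\times N$
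matrices with independent symmetrically distributed entries of variance $v^2/N$,
under suitable moment conditions, he found that the mean eigenvalue distribution
tends to the semicircle law on $[-2v,2v]$. The even moments of this law are
\begin{equation}\label{cat}
m_{2k}=v^{2k}C_k,\qquad C_k=\frac1{k+1}\binom{2k}{k}.
\end{equation}
The Catalan number $C_k$ counts the \emph{Dyck words} of length $2k$. These are
the sequences of $k$ pluses and $k$ minuses in which no initial segment has more
minuses than pluses. Since $4^k/(2k+1)\le\binom{2k}{k}\le4^k$, we have
\begin{equation}\label{edge}
m_{2k}\le(2v)^{2k},\qquad \lim_{k\to\infty}m_{2k}^{1/2k}=2v.
\end{equation}

\subsection{The gaussian unitary ensemble}

Fix $v>0$ and let $\{h_{xy},\ x\le y\}$ be independent centered gaussian random
variables. The variables $h_{xx}$ are real, of variance $v^2$. For $x<y$ the
real and imaginary parts of $h_{xy}$ are independent, of variance $v^2/2$ each.
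Put $h_{yx}=\overline{h_{xy}}$. Then
\begin{equation}\label{cov}
\E h_{xy}h_{zu}=v^2\,\delta_{xu}\,\delta_{yz}.
\end{equation}
The matrices $H^{(N)}=N^{-1/2}(h_{xy})_{x,y=1}^N$ form the Gaussian Unitary
Ensemble (GUE). It is classical that $\Vert H^{(N)}\Vert\to2v$ with probability
1. Results of this kind were first obtained by Geman \cite{G} and by F\"uredi
and Koml\'os \cite{FK}, from moments whose order grows with $N$.

\section{The band ensemble}

Let $b\ge1$. We call two \emph{sites} $x,y\in\{1,\dots,N\}$ \emph{neighbors},
and write $x\sim y$, if $|x-y|\le b/2$. Thus each site is its own neighbor and
has at most $b+1$ neighbors. The band matrix $H=H^{(N,b)}$ is defined by
\begin{equation}\label{band}
H_{xy}=\begin{cases} b^{-1/2}h_{xy}, & \text{if } x\sim y,\\
0, & \text{otherwise.}\end{cases}
\end{equation}

The semicircle law for band matrices with $1\ll b\ll N$ was established in
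\cite{BMP,MPK}. Khorunzhy \cite{K1} proved that
$\limsup\Vert H^{(N,b)}\Vert\le2v$ with probability 1 when
$b/(\log N)^3\to\infty$. He also stated that equality holds when
$b=O(N^\gamma)$, the band being understood to be narrow, $b=o(N)$. The exponent
3 was lowered to $3/2$ in \cite{K2}. The condition $b/\log N\to\infty$ was
reached by Sodin \cite{S} for periodic band matrices with entries of modulus
one, and by Bandeira and van Handel \cite{BvH} for real symmetric matrices with
a general pattern of zeros. For the ensemble \eqref{band} it follows from
\cite{BrvH} or \cite{BKNPW}.

We prove the following statement, which contains both assertions of
\cite[Theorem 2.1]{K1}. Only its proof is claimed as new.

\bigskip
\noindent{\bf Theorem 2.1.}
\textsl{Let $N\to\infty$ and let $b=b(N)$ satisfy $b/\log N\to\infty$. Then,
with probability 1,
\begin{equation}\label{upper}
\limsup_{N\to\infty}\Vert H^{(N,b)}\Vert\le2v.
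\end{equation}
If in addition $b/N\to0$, then, with probability 1,
\begin{equation}\label{limit}
\lim_{N\to\infty}\Vert H^{(N,b)}\Vert=2v.
\end{equation}}
\bigskip

The joint law of the matrices of different sizes plays no role. Neither
condition on $b$ can simply be dropped. If $b=o(\log N)$, the largest diagonal
entry already tends to infinity in probability. If $b=2N$, then
$H^{(N,b)}=H^{(N)}/\sqrt2$ and the limit is $\sqrt2\,v$.

Let us recall how the known proofs of the upper bound go. In \cite{K1} one solves
a coupled system of recurrent inequalities for generalized moments and their
joint fluctuations of all orders. In \cite{BvH} closed walks are sorted by shape
in order to compare the moments with those of a smaller Wigner matrix, which is
then treated by Slepian's lemma and gaussian concentration. Brailovskaya and van
Handel \cite{BrvH} start from the Wick formula, remove the crossings of each
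pairing one at a time, and reduce the problem to GUE moment estimates that rest
on the Harer--Zagier recursion \cite{HZ}. Bandeira, Kunisky, Nizi\'c-Nikolac,
Pesenti and Wang \cite{BKNPW} let the matrix act on vector-valued Hermite
polynomials, split it into creation and annihilation parts, and bound these by
operator inequalities involving the number operator. The last three arguments
are the shortest we know, and they apply to much more general matrices.

Our proof of \eqref{upper} needs no comparison matrix, no classification of
walks beyond their Dyck word, and no operator inequality. After the Wick formula
it uses only that the probabilities of disjoint events add up to at most 1. As
in \cite{W,FK,SS}, we divide the steps of a closed walk into forward and
backward ones. The well-known difficulty is that a walk standing at a site with
$j$ unreturned arrivals has $j$ ways to go back. We generate the walk at random
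and make the arrival that raises this number to $j$ exactly $j$ times more likely
than an arrival at an empty site. The two factors cancel, so the
self-intersections of the walk never have to be analyzed.

Counting a set by the probability of reaching its elements is an old device (see
e.g.\ \cite{Kn}), and our weights are those of a P\'olya urn. The argument can
also be seen as a combinatorial counterpart of the Fock space method of
\cite{BKNPW}, with the tickets of Subsection 3.2 in the role of particles. We
have not found this way of counting Wick pairings in the literature.

Section 3 contains the moment estimate and the proof of Theorem 2.1. Section 4
records the two textbook facts that we use: the Wick formula and, for
\eqref{limit} only, gaussian concentration.

\section{Moments of the band ensemble}

\subsection{The main estimate and the proof of Theorem 2.1}

The theorem is a consequence of the following bounds, where the order of the
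moment is not restricted.

\bigskip
\noindent{\bf Lemma 3.1.}
\textsl{For all $N\ge1$, $b\ge1$, $k\ge1$ and all sites $x$,
\begin{equation}\label{Mup}
\E(H^{2k})_{xx}\le\Big(1+\frac kb\Big)^k m_{2k}.
\end{equation}
If $1+kb/2\le x\le N-kb/2$, then also
\begin{equation}\label{Mlow}
\E(H^{2k})_{xx}\ge\Big(1-\frac1b\Big)^k m_{2k}.
\end{equation}}
\medskip

\noindent{\it Proof of \eqref{upper}.} Fix $\vep>0$ and take
$k=\lfloor\vep b\rfloor$, which is positive for large $N$. We have
$\Vert H\Vert^{2k}\le\Tr H^{2k}$. Hence Markov's inequality, \eqref{Mup} and
\eqref{edge} give
\begin{equation}\label{tail}
\Prob\{\Vert H\Vert\ge2v(1+\vep)\}
\le\frac{N(1+k/b)^k}{(1+\vep)^{2k}}
\le N(1+\vep)^{-\lfloor\vep b\rfloor}.
\end{equation}
Since $b/\log N\to\infty$, the right-hand side is less than $N^{-2}$ for large
$N$. We apply the Borel--Cantelli lemma and let $\vep\to0$ along a sequence.
\hfill$\square$

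\medskip
\noindent{\it Proof of \eqref{limit}.} This step is standard. Put
$\eta=\Vert H\Vert-\E\Vert H\Vert$. By the concentration inequality
\eqref{conc} and the condition $b/\log N\to\infty$, we have $\eta\to0$ with
probability 1, and $\E\eta^{2k}\to0$ for each fixed $k$. In view of
\eqref{upper}, it suffices to show that $\liminf\E\Vert H\Vert\ge2v$.

Fix $k$. Since $b/N\to0$, inequality \eqref{Mlow} applies to
$x=\lceil N/2\rceil$ for large $N$. Using $(H^{2k})_{xx}\le\Vert H\Vert^{2k}$
and Minkowski's inequality, we get
\[
(1-1/b)^{1/2}\,m_{2k}^{1/2k}\le\big(\E\Vert H\Vert^{2k}\big)^{1/2k}
\le\E\Vert H\Vert+\big(\E\eta^{2k}\big)^{1/2k}.
\]
Thus $\liminf\E\Vert H\Vert\ge m_{2k}^{1/2k}$ for every $k$, and \eqref{edge}
completes the proof. \hfill$\square$

\subsection{Walks with return tickets}

We now prove Lemma 3.1. A \emph{paired walk} from $x$ consists of a sequence of
sites $x=x_0\sim x_1\sim\dots\sim x_{2k}=x$ and a partition of its steps
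$1,\dots,2k$ into pairs, such that the two steps of each pair $s<t$ are opposite:
\begin{equation}\label{opp}
x_{t-1}=x_s,\qquad x_t=x_{s-1}.
\end{equation}
We expand the matrix product and apply the Wick formula \eqref{wick} with the
covariance \eqref{cov}. This gives
\begin{equation}\label{count}
\E(H^{2k})_{xx}=\Big(\frac{v^2}{b}\Big)^k\cdot
\#\{\text{paired walks from }x\}.
\end{equation}
Marking the earlier step of each pair by $+$ and the later one by $-$, we attach
a Dyck word to each paired walk. There are $C_k$ Dyck words. Hence \eqref{Mup}
follows if we show that \emph{at most $(b+k)^k$ paired walks from $x$ have a
given word $w=w_1\dots w_{2k}$.}

\medskip
\noindent{\it The random walk.} Fix $w$. A traveler starts at $x$ and leaves
return tickets at the sites that he visits. Let $n_z$ be the current number of
tickets lying at the site $z$; initially there are none. At time
$t=1,\dots,2k$, being at a site $y$, he acts as follows.
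\begin{itemize}
\item If $w_t=+$, he chooses each neighbor $z$ of $y$ with probability
\[
\frac{1+n_z}{b+k},
\]
goes there, and leaves at $z$ a ticket marked ``issued at time $t$, back to
$y$''. With the remaining probability he stops for good.
\item If $w_t=-$, he chooses each ticket lying at $y$ with probability
\[
\frac1{n_y},
\]
goes to the site written on the chosen ticket, and destroys that ticket. If
$n_y=0$, he stops for good.
\end{itemize}
The first rule is legitimate. Indeed, $y$ has at most $b+1$ neighbors and at most
$k-1$ tickets have been issued so far, so that $\sum_{z\sim y}(1+n_z)\le b+k$.

Each paired walk with the word $w$ prescribes a complete journey: for every pair
$s<t$, go to $x_s$ at time $s$, and use the ticket issued then at time $t$. By
\eqref{opp}, this ticket lies at $x_{t-1}$ and leads to $x_t$, as it should. The
journey displays both the sites and the pairs, so different paired walks give
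disjoint events.

\medskip
\noindent{\it The cancellation.} Let us find the probability of one such journey.
A step that raises a pile of tickets from $j-1$ to $j$ contributes the factor
$j/(b+k)$. A step that lowers a pile from $j$ to $j-1$ contributes the factor
$1/j$. Every pile is empty at the beginning and at the end, so it passes from
$j-1$ to $j$ exactly as often as from $j$ to $j-1$. Therefore all the factors $j$
cancel, and the probability equals
\[
(b+k)^{-k}.
\]
There can be at most $(b+k)^k$ disjoint events of this probability. This proves
\eqref{Mup}.

\medskip
\noindent{\it The lower bound.} Given $w$, consider only the journeys that use
the most recent remaining ticket at each minus. In such a journey the remaining
tickets, taken from the newest to the oldest, always trace a path from the
current site back to $x$. So the required ticket is always at hand, the journey
ends at $x$, and it defines a paired walk with the word $w$. At a plus the path
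has at most $k-1$ steps, so the traveler is within $(k-1)b/2$ of $x$. By the
assumption on $x$, he has $2\lfloor b/2\rfloor+1\ge b-1$ neighbors, and he may go
to any of them. We obtain at least $(b-1)^k$ distinct paired walks for each word.
Now \eqref{count} gives \eqref{Mlow}, and Lemma 3.1 is proved. \hfill$\square$

\subsection{Other variance profiles and the case of GUE}

This subsection is not needed for Theorem 2.1. Let $X_{xy}=a_{xy}h_{xy}$ with
real numbers $a_{xy}=a_{yx}$, not all zero, and set
\[
\sigma^2=v^2\max_x\sum_y a_{xy}^2,\qquad \sigma_*^2=v^2\max_{x,y}a_{xy}^2,
\qquad B=\sigma^2+(k-1)\sigma_*^2.
\]
Regard all sites as neighbors. By the Wick formula, $\E(X^{2k})_{xx}$ is the sum
over paired walks of their weights, where a pair of steps between $y$ and $z$
contributes the factor $v^2a_{yz}^2$. At a plus, let the traveler go from $y$ to
$z$ with probability $v^2a_{yz}^2(1+n_z)/B$; these numbers add up to at most 1.
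After the same cancellation, the probability of a paired walk is its weight
divided by $B^k$. Hence
\begin{equation}\label{gen}
\E(X^{2k})_{xx}\le C_k\big(\sigma^2+(k-1)\sigma_*^2\big)^k.
\end{equation}

For GUE this reads $\E([H^{(N)}]^{2k})_{xx}\le(1+(k-1)/N)^k\,m_{2k}$. The
Harer--Zagier recursion yields a correction of order $k^2/N^2$ in place of $k/N$
(see \cite[Lemma 2.9]{BrvH}). So our estimate locates the edge of the spectrum,
but it does not reach the scale $N^{-2/3}$ of the fluctuations there.

\section{Auxiliary facts}

\subsection{The Wick formula}

Let $\xi_1,\dots,\xi_{2k}$ be complex linear combinations of independent centered
real gaussian random variables. Then \cite[Theorem 22.3 and Remark 22.5]{NS}
\begin{equation}\label{wick}
\E\xi_1\cdots\xi_{2k}=\sum_\pi\prod_{\{s,t\}\in\pi}\E\xi_s\xi_t,
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,2k\}$ into pairs. In
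\eqref{count} we take $\xi_t=H_{x_{t-1}x_t}$ with $x_{t-1}\sim x_t$. By
\eqref{cov}, $\E\xi_s\xi_t$ equals $v^2/b$ if \eqref{opp} holds and vanishes
otherwise. This includes the diagonal entries.

\subsection{Concentration of the norm}

If $g$ is a standard gaussian vector in $\mathbb R^n$ and $f$ is $L$-Lipschitz
for the euclidean norm, then \cite[Theorem 5.6]{BLM}
\[
\Prob\{|f(g)-\E f(g)|\ge u\}\le2e^{-u^2/2L^2},\qquad u>0.
\]
Let $E_{xy}$ denote the matrix units. We can write $H=vb^{-1/2}\sum_i g_iA_i$,
where the $A_i$ are the matrices $E_{xx}$, together with
$(E_{xy}+E_{yx})/\sqrt2$ and $\mathrm{i}(E_{xy}-E_{yx})/\sqrt2$ for $x<y$,
$x\sim y$. They are orthonormal for the Hilbert--Schmidt norm, which dominates
the spectral norm. So $\Vert H\Vert$ is a $vb^{-1/2}$-Lipschitz function of $g$,
and $\eta=\Vert H\Vert-\E\Vert H\Vert$ satisfies
\begin{equation}\label{conc}
\Prob\{|\eta|\ge u\}\le2e^{-bu^2/2v^2},\qquad
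\E\eta^{2k}\le2\,k!\,(2v^2/b)^k.
\end{equation}
The second inequality is obtained by integrating the first one against
$2ku^{2k-1}\,du$.

\end{document}
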